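# Ekeland's variational principle in vector optimization under weakened lower semicontinuity: exact radius and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vector versions of Ekeland's principle are often stated under semicontinuity assumptions that involve only some level sets of the objective. We study what such assumptions cost. For families of monotone scalarizations that commute with translations along the perturbation direction $k^0$, we compute the optimal localization radius. It follows that closed level sets along the single line $\mathbb Rk^0$ do not give the radius $\sqrt\varepsilon$ stated by Bao, Eichfelder, Soleimani and Tammer in the solid case.

Our main lower bound concerns any closed, convex, pointed cone in $\mathbb R^n$ with $k^0$ in its interior, and objectives with normalized range. Suppose that only $m$ monotone scalarizations of the objective are known to be lower semicontinuous. Then the least possible loss in the principle equals, up to a factor $O(n^2)$ and a logarithm, the error of approximating the base of the dual cone by the convex hull of $m$ extreme points. For the Lorentz cone with $n\ge3$ its order is exactly $m^{-2/(n-2)}$. For such cones in Banach spaces we also find the number of lines of levels needed to avoid any loss.

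**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Lower semicontinuity, Nonlinear scalarization, Polyhedral approximation.

**Mathematics subject classifications:** 90C29, 49J53, 52A27.

## 1 Introduction

Ekeland's principle places an exact solution of a problem perturbed with slope $\lambda$ within distance $\varepsilon/\lambda$ of any $\varepsilon$-minimizer of a lower semicontinuous (l.s.c.) function. For vector-valued functions there are many notions of lower semicontinuity, and one would like to use the weakest. Following the scalarization approach of Tammer [16] and Soleimani [15], Bao, Eichfelder, Soleimani and Tammer [1] use two of them. Their nonsolid principle [1, Theorem 3.12] asks for closed level sets at all levels. Their solid principle [1, Theorem 3.8] asks for this only at the levels on one line, and so does its later form [4, Theorem 3.4]. Theorem numbers refer to the preprint versions of [1] and [4].

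We work under the following standing assumptions.

**(A1)** $\Omega$ is a nonempty closed subset of a Banach space $X$, $Y$ is a real topological linear space, and $f:\Omega\to Y$.

**(A2)** $k^0\in Y\setminus\{\mathbf 0\}$, and the ordering structure $C:Y\rightrightarrows Y$ has closed values with $\mathbf 0\in\operatorname{bd}C(y)$ and $C(y)+[0,+\infty)k^0\subset C(y)$.

The problem under study is
$$\varepsilon k^0\text{–Min}\ f(x)\quad\text{subject to } x\in\Omega\ \text{ with respect to } C. \tag{VVOP}$$

Our purpose is to find out how far the semicontinuity assumption for (VVOP) can be reduced. We consider assumptions of the form "$\psi\circ f$ is l.s.c. for all $\psi\in\Psi$", where $\Psi$ is a fixed family of monotone l.s.c. functions. Both notions from [1] have this form. Such an assumption may give only a radius $(\varepsilon+\delta)/\lambda$, and we call the best $\delta$ its *loss*. A positive loss prevents the slope and the radius from tending to zero together.

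In Section 3 we compute the optimal radius for families that commute with translations along $k^0$. The argument is elementary. It shows that [1, Theorem 3.8] and [4, Theorem 3.4] are false as stated, and gives the correct radius.

Sections 4 and 5 show that the defect is not an accident of the chosen line. There the ordering is a fixed closed, convex, pointed cone, so the lower bounds constrain every principle for variable structures that includes this case. In Section 4 we prove that an assumption of the above form has no loss only if it forces all level sets to be closed. For $k^0$ in the interior of the cone we also determine how many lines of levels this takes. Section 5 contains the main result: in $\mathbb R^n$, with $k^0$ interior and a normalized range, a lower bound for $m$ arbitrary monotone scalarizations, which $m$ lines attain up to a factor $O(n^2)$ and a logarithm. Section 6 treats special cones.

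Earlier work also weakens semicontinuity in another way, by requiring it only along decreasing sequences; see [2, 3]. Those conditions are not of the form studied here, and our results do not affect them. We know of no earlier lower bounds for the loss.

## 2 Preliminaries

A set $H\subset Y$ is *pointed* iff $H\cap(-H)\subset\{\mathbf 0\}$. Cones need not be convex unless we say so. A function $\psi$ on $Y$ is *$B$-monotone* iff $z\in y-B$ implies $\psi(z)\le\psi(y)$. It is *translative* iff $\psi(y+tk^0)=\psi(y)+t$ for all $y\in Y$ and $t\in\mathbb R$.

We use the functional of Gerth and Weidner [12],
$$\varphi_{H,k^0}(y):=\inf\{t\in\mathbb R\mid y\in tk^0-H\}.$$

**Lemma 2.1.** (cf. [13, Section 2.3]) *Let $H$ be closed and pointed, with $\mathbf 0\in H$ and $H+[0,+\infty)k^0\subset H$. Then $\varphi:=\varphi_{H,k^0}$ has the following properties.*

(a) *It is l.s.c. and translative, $\varphi(\mathbf 0)=0$, and $\{\varphi\le t\}=tk^0-H$ for all $t\in\mathbb R$.*

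(b) *If $B$ is a cone with $H+B\subset H$, then $\varphi$ is $B$-monotone. If moreover $k^0\in\operatorname{int}B$, then $\varphi$ is finite-valued.*

(c) *If $\varphi$ is finite-valued and $H+H\subset H$, then $\varphi$ is subadditive.*

For finite-valued $\varphi$ put $\operatorname{osc}(y):=\varphi(y)+\varphi(-y)$. If $\operatorname{osc}(y)\le0$, then both $\varphi(y)k^0-y$ and its negative belong to $H$. Hence
$$\operatorname{osc}(y)>0\quad\text{for all } y\notin\mathbb Rk^0. \tag{1}$$

Now let $C$ be a closed, convex, pointed cone in a Banach space $Y$, with $k^0\in\operatorname{int}C$. The base
$$K:=\{\ell\in Y^*\mid \ell\ge0\text{ on }C,\ \ell(k^0)=1\}$$
of the dual cone is convex and weak\* compact. Let $E$ be its set of extreme points, with the weak\* topology. We regard $y\in Y$ as the affine function $y(\ell):=\ell(y)$ on $K$. Then $k^0$ is the constant $1$, the cone $C$ consists of the nonnegative functions, and
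$$\varphi_{C,k^0}(y)=\max_K y=\max_E y,\qquad \operatorname{osc}(y)=\max_Ky-\min_Ky .$$

Choquet's lemma says that the open slices containing an extreme point form a neighborhood base at that point. We need it in the following form.

**Lemma 2.2.** ([7, Proposition 25.13]) *If $V$ is a neighborhood in $K$ of $\ell_0\in E$, then there is $b\in Y$ with $b(\ell_0)<0$, $\min_Kb=-1$ and $\{\ell\in K\mid b(\ell)<0\}\subset V$.*

The last tool is the scalar principle.

**Theorem 2.3.** (cf. [10]) *Let $h:\Omega\to\mathbb R\cup\{+\infty\}$ be l.s.c. and bounded from below, $h(\overline x)<+\infty$ and $\lambda>0$. Then some $x_*\in\Omega$ satisfies*

(i) $h(x_*)+\lambda\|x_*-\overline x\|\le h(\overline x)$,

(ii) $h(x)+\lambda\|x-x_*\|>h(x_*)$ *for all $x\in\Omega\setminus\{x_*\}$.*

## 3 Variational principles with the optimal radius

We start with the solution concepts and the semicontinuity assumptions.

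**Definition 3.1.** Let $\varepsilon,\lambda>0$, and let $B$ be a cone.

(a) A point $\overline x\in\Omega$ is an *$\varepsilon k^0$-minimal solution* of (VVOP) iff
$$f(\Omega)\cap\big(f(\overline x)-\varepsilon k^0-(C(f(\overline x))\setminus\{\mathbf 0\})\big)=\emptyset .$$

(b) A point $x_*\in\Omega$ is a *$\lambda$-Ekeland point for $B$* iff no $x\in\Omega$ satisfies
$$f(x)+\lambda\|x-x_*\|k^0\in f(x_*)-(B\setminus\{\mathbf 0\}).$$

Throughout this section $\overline y\in Y$ is a point for which $\overline C:=C(\overline y)$ is pointed, and $\varphi:=\varphi_{\overline C,k^0}$. If $\overline x$ is $\varepsilon k^0$-minimal and $f(\overline x)=\overline y$, then Lemma 2.1(a) gives
$$\varphi(f(x)-\overline y)\ge-\varepsilon\quad\text{for all }x\in\Omega. \tag{2}$$
Conversely, strict inequality in (2) for all $x$ implies that $\overline x$ is $\varepsilon k^0$-minimal.

**Definition 3.2.** A *test* is an l.s.c. function $\psi:Y\to\mathbb R$. Given a family $\Psi$ of tests, $f$ is *$\Psi$-l.s.c.* iff $\psi\circ f$ is l.s.c. on $\Omega$ for every $\psi\in\Psi$. We write $z\preceq_\Psi y$ iff $\psi(z)\le\psi(y)$ for every $\psi\in\Psi$.

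If $\varphi$ is finite-valued and $A\subset Y$, put
$$\Psi_A:=\{\varphi(\cdot-a)\mid a\in A\}.$$
Then $f$ is $\Psi_A$-l.s.c. exactly when $f^{-1}(s-\overline C)$ is closed for all levels $s$ on the lines $a+\mathbb Rk^0$, $a\in A$. The case $A=\{\mathbf 0\}$ is the *$(k^0,\overline C)$-lower semicontinuity* of [1, Definition 3.7]. Closedness at all levels is the *$\overline C$-lower semicontinuity* of [1, Definition 3.11]. Closedness at a single level $s$ is also covered, by the test equal to $0$ on $s-\overline C$ and to $1$ elsewhere.

Theorem 3.8 of [1] asserts that $(k^0,\overline C)$-lower semicontinuity, together with boundedness from below and conditions on $\overline C$ and $B$, yields a $\sqrt\varepsilon$-Ekeland point within distance $\sqrt\varepsilon$ of every $\varepsilon k^0$-minimal solution. This fails already for two criteria.

**Example 3.3.** Let $C\equiv\mathbb R^2_+$, $k^0=(1,1)$, $B=\{y\mid y_1/2\le y_2\le2y_1\}$, $\Omega=[-1,1]$, and
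$$f(x):=\begin{cases}(1-x,\,-x),&x<0,\\ (1-x,\,1-x),&x\ge0.\end{cases}$$
The function $f$ is bounded, and $\varphi(f(x))=1-x$ is continuous. Moreover $k^0\in\operatorname{int}B$ and $\mathbb R^2_++(B\setminus\{\mathbf 0\})\subset\operatorname{int}\mathbb R^2_+$. Thus the assumptions of [1, Theorem 3.8] and [4, Theorem 3.4] hold.

Let $0<\varepsilon<1$. Since $f_2\ge0$, the point $\overline x=-\varepsilon/2$ is $\varepsilon k^0$-minimal. For $x<1$ and small $t>0$,
$$f(x+t)+\sqrt\varepsilon\,tk^0=f(x)-(1-\sqrt\varepsilon)\,tk^0\in f(x)-\operatorname{int}B .$$
So no $\sqrt\varepsilon$-Ekeland point lies within distance $1$ of $\overline x$.

The next lemma isolates the mechanism. All our lower bounds pass through it.

**Lemma 3.4.** *Let $\Psi$ be a family of tests, $z\preceq_\Psi y$, $\varepsilon,\lambda>0$ and $\overline y=y+\varepsilon k^0$. Let $r>0$ satisfy*
$$\lambda r<\varepsilon+\varphi(z-y).$$
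*Then there is a $\Psi$-l.s.c. function $f$ on $\Omega=[0,r]$ such that*

(i) *$f(\Omega)$ lies in two bounded segments of the lines $y+\mathbb Rk^0$ and $z+\mathbb Rk^0$,*

(ii) *$f(0)=\overline y$, and $0$ is $\varepsilon k^0$-minimal,*

(iii) *no point of $[0,r)$ is a $\lambda$-Ekeland point for any cone containing $k^0$.*

*Proof.* Choose $\mu>\lambda$ with $\mu r<\varepsilon+\varphi(z-y)$, and set
$$f(x):=\begin{cases}y+(\varepsilon-\mu x)k^0,&\mu x<\varepsilon,\\ z+(\varepsilon-\mu x)k^0,&\mu x\ge\varepsilon.\end{cases}$$
Property (i) is clear. The only possible discontinuity is at $\varepsilon/\mu$, where $f$ is right-continuous with value $z$ and left limit $y$. Each $\psi\in\Psi$ is l.s.c. and satisfies $\psi(z)\le\psi(y)$, so $\psi\circ f$ is l.s.c.

On both pieces $\varphi(f(x)-y)>0$. This is (2) with strict inequality, so (ii) holds. Finally, for $x<r$ and small $t>0$ we have $f(x+t)+\lambda tk^0=f(x)-(\mu-\lambda)tk^0$, which gives (iii). □

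To allow for information on the range of $f$, let $D\subset Y$ be a set with $D+\mathbb Rk^0=D$.

**Theorem 3.5. (Optimal radius).** *Let $\overline y\in D$ with $\overline C$ pointed, let $B$ be a cone containing $k^0$, and let $\Psi$ be a nonempty family of translative $B$-monotone tests. Put*
$$\Delta:=\sup\{\varphi(z-\overline y)\mid z\in D,\ z\preceq_\Psi\overline y\}\in[0,+\infty].$$
*Then the following hold for all $\varepsilon,\lambda>0$.*

(a) *Suppose that $\Delta<+\infty$, that $f:\Omega\to D$ is $\Psi$-l.s.c., and that $\overline x$ is $\varepsilon k^0$-minimal with $f(\overline x)=\overline y$. Then there is a $\lambda$-Ekeland point $x_*$ for $B$ with*
$$\|x_*-\overline x\|\le(\varepsilon+\Delta)/\lambda .$$

(b) *If $0<r<(\varepsilon+\Delta)/\lambda$, then there is a $\Psi$-l.s.c. $f:[0,r]\to D$ such that $0$ is $\varepsilon k^0$-minimal, $f(0)=\overline y$, and $[0,r)$ contains no $\lambda$-Ekeland point for $B$.*

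*Proof.* (a) Define
$$\rho(z):=\sup_{\psi\in\Psi}\big(\psi(z)-\psi(\overline y)\big)\in\mathbb R\cup\{+\infty\}.$$
This function is translative and $B$-monotone, $\rho(\overline y)=0$, and $h:=\rho\circ f$ is l.s.c. If $z\in D$ and $\rho(z)$ is finite, then $z-\rho(z)k^0\preceq_\Psi\overline y$. Therefore $\varphi(z-\overline y)-\rho(z)\le\Delta$. With (2) this gives $h\ge-\varepsilon-\Delta$.

Take $x_*$ from Theorem 2.3. Part (i) of that theorem gives the distance estimate. If $f(x)+\lambda\|x-x_*\|k^0\in f(x_*)-(B\setminus\{\mathbf 0\})$, then $x\ne x_*$ and $h(x)+\lambda\|x-x_*\|\le h(x_*)$. This contradicts part (ii).

(b) Choose $z\in D$ with $z\preceq_\Psi\overline y$ and $\lambda r<\varepsilon+\varphi(z-\overline y)$. By translativity, $z-\varepsilon k^0\preceq_\Psi\overline y-\varepsilon k^0$. Apply Lemma 3.4 to this pair. □

The assumptions on $\overline C$ and $B$ in the next statement follow from those of [1, Theorem 3.8]. As in [1], $f$ is *bounded from below* iff $f(\Omega)\subset\underline y+\overline C$ for some $\underline y\in Y$.

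**Corollary 3.6.** *Let $\overline C$ be pointed, and let $B$ be a cone with $k^0\in\operatorname{int}B$ and $\overline C+B\subset\overline C$. Fix $\varepsilon>0$. Consider all problems in which $f$ is $(k^0,\overline C)$-l.s.c. and bounded from below, and $\overline x$ is $\varepsilon k^0$-minimal with $f(\overline x)=\overline y$.*

(a) *All these problems have a $\sqrt\varepsilon$-Ekeland point for $B$ within distance $\sqrt\varepsilon$ of $\overline x$ if and only if $\overline y\in\mathbb Rk^0$.*

(b) *If $\overline C+\overline C\subset\overline C$, then the least radius valid for all of them is*
$$\sqrt\varepsilon+\operatorname{osc}(\overline y)/\sqrt\varepsilon .$$

*Proof.* Use Theorem 3.5 with $D=Y$ and $\Psi=\{\varphi\}$. For the functions of Lemma 3.4, $\varphi(-f(x))$ is bounded. Hence they are bounded from below, with $\underline y=-tk^0$ for large $t$.

The choice $z=\varphi(\overline y)k^0$ gives $\Delta\ge\operatorname{osc}(\overline y)$. By (1), this is positive if $\overline y\notin\mathbb Rk^0$. If $\overline y\in\mathbb Rk^0$, then $\varphi(z-\overline y)=\varphi(z)-\varphi(\overline y)$, so $\Delta=0$. This proves (a).

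In case (b), $\varphi(z)\le\varphi(\overline y)$ implies $\varphi(z-\overline y)\le\varphi(z)+\varphi(-\overline y)\le\operatorname{osc}(\overline y)$. Thus $\Delta=\operatorname{osc}(\overline y)$. □

**Remark 3.7.**

1. The proof of [1, Theorem 3.8] applies Ekeland's theorem to $\varphi(f(\cdot)-\overline y)$, whereas the assumption concerns $\varphi\circ f$. That classical argument (see [13, 16]) works when the line of closed levels passes through $f(\overline x)$. The assumption then depends on the approximate solution.

2. In Example 3.3 the domination takes place in $\operatorname{int}B$. So the example also contradicts the weak version [15, Theorem 5.1], in the form quoted in [1, Theorem 3.4].

3. Theorem 3.5(a) passes to any cone-valued map $B(\cdot)$ with $B(f(x_*))\subset B$. Part (b) holds for any cone-valued map whose values contain $k^0$.

## 4 Variational principles without loss

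From now on $Y$ is a Banach space, the ordering structure is a fixed closed, convex, pointed cone $C$ containing $k^0$, and $\varphi:=\varphi_{C,k^0}$. Minimal and nondominated solutions coincide in this case, so the lower bounds apply to both.

**Definition 4.1.** The *loss* $\delta(\Psi,D)\in[0,+\infty]$ is the infimum of all $\delta\ge0$ with the following property. For all $X$ and $\Omega$, all bounded $\Psi$-l.s.c. $f:\Omega\to D$, and all $\varepsilon,\lambda>0$, every $\varepsilon k^0$-minimal solution lies within distance $(\varepsilon+\delta)/\lambda$ of a $\lambda$-Ekeland point for $C$.

Lemma 3.4 gives, for every family of tests,
$$\delta(\Psi,D)\ \ge\ \sup\{\varphi(z-y)\mid y,z\in D,\ z\preceq_\Psi y\}. \tag{3}$$
The examples behind (3) exist for each prescribed $\varepsilon$ and $\lambda$. By Theorem 3.5(a), equality holds in (3) for nonempty families of translative $C$-monotone tests.

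**Theorem 4.2. (Solid or nonsolid case).** *For a family $\Psi$ of $C$-monotone tests the following are equivalent:*

(a) $\delta(\Psi,Y)=0$;

(b) *$z\preceq_\Psi y$ implies $z\in y-C$;*

(c) *every $\Psi$-l.s.c. function is $C$-l.s.c.*

*Proof.* By (3) and Lemma 2.1(a), (a) implies (b). Under (b), monotonicity gives
$$f^{-1}(y-C)=\bigcap_{\psi\in\Psi}\{x\in\Omega\mid\psi(f(x))\le\psi(y)\},$$
and (c) follows.

Assume (c), let $f$ be $\Psi$-l.s.c., and let $\overline x$ be $\varepsilon k^0$-minimal. The function $\rho:=\varphi(\cdot-f(\overline x))$ is translative and $C$-monotone. The composition $\rho\circ f$ is l.s.c. by (c), vanishes at $\overline x$, and is at least $-\varepsilon$ by (2). As in the proof of Theorem 3.5(a), Theorem 2.3 yields a $\lambda$-Ekeland point within distance $\varepsilon/\lambda$. □

Thus the assumption of [1, Theorem 3.12] is the weakest assumption of this form that has no loss. In the language of [11], condition (b) says that $\Psi$ is a multi-utility representation of the order.

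We now count the lines needed for (b). A *$\pi$-base* of a topological space $T$ is a family of nonempty open sets such that every nonempty open set contains one of them. The least cardinality of a $\pi$-base is denoted by $\pi w(T)$.

**Theorem 4.3. (Number of lines, solid case).** *Let $k^0\in\operatorname{int}C$ and $\dim Y\ge2$. The least cardinality of a set $A\subset Y$ with $\delta(\Psi_A,Y)=0$ is*
$$\max\{\aleph_0,\ \pi w(E)\}.$$

*Proof.* First let $A$ be finite, and choose $M$ with $\operatorname{osc}(a)\le M$ on $A$. For $y\in Y$ put $z:=(\varphi(y)-M)k^0$. By subadditivity,
$$\varphi(z-a)\le\varphi(y)-\varphi(a)\le\varphi(y-a)\qquad(a\in A).$$
Also $\varphi(z-y)=\operatorname{osc}(y)-M$, which is unbounded in $y$ by (1) and homogeneity. So the loss is infinite by (3).

Next suppose that $\delta(\Psi_A,Y)=0$. We claim that the nonempty sets among
$$U_{a,q}:=\{\ell\in E\mid a(\ell)<q\},\qquad a\in A,\ q\in\mathbb Q,$$
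form a $\pi$-base of $E$. Let $U\subset E$ be nonempty and open. Lemma 2.2 gives $b$ with $\emptyset\ne E\cap\{b<0\}\subset U$. Since $\mathbf 0\notin b-C$, Theorem 4.2 provides $a\in A$ and a rational $q$ with
$$\varphi(b-a)<-q<\varphi(-a).$$
The first inequality gives $b<a-q$ on $K$, so $U_{a,q}\subset U$. The second gives $U_{a,q}\ne\emptyset$. This proves the claim. As $A$ is infinite, $|A|\ge\pi w(E)$.

Conversely, let $\mathcal P$ be a $\pi$-base of $E$. For each $U\in\mathcal P$ choose $b_U$ with $\min_Kb_U=-1$ and $E\cap\{b_U<0\}\subset U$. Put
$$A:=\{Nb_U\mid N\in\mathbb N,\ U\in\mathcal P\}.$$
If $z\notin y-C$, then for some $t\in\mathbb R$ the open set $\{\ell\in E\mid y(\ell)<t<z(\ell)\}$ is nonempty. It contains some $U\in\mathcal P$. Evaluating at an extreme point that minimizes $b_U$, we obtain $\varphi(z-Nb_U)>t+N$. Treating the extreme points inside and outside $U$ separately, we obtain for large $N$
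$$\varphi(y-Nb_U)\le\max\{t+N,\varphi(y)\}=t+N .$$
Hence $z\not\preceq_{\Psi_A}y$, and Theorem 4.2 gives $\delta(\Psi_A,Y)=0$. □

## 5 Lower bounds for finitely many scalarizations

In this section $Y=\mathbb R^n$ with $n\ge2$, and $k^0\in\operatorname{int}C$. Then $K$ has dimension $d:=n-1$. Finitely many lines have infinite loss on $Y$, so we normalize the range of $f$ by taking
$$D:=\{y\in Y\mid\operatorname{osc}(y)\le1\}.$$
For $m\ge1$ define
$$\delta_m:=\inf\{\delta(\Psi,D)\mid\Psi\text{ consists of at most $m$ $C$-monotone tests}\},$$
$$\delta_m^{\rm lines}:=\inf\{\delta(\Psi_A,D)\mid |A|\le m\}.$$
The tests admitted in $\delta_m$ need not be translative, convex or continuous.

We compare these numbers with a geometric quantity. Let $\mathcal U:=\{u\in Y\mid\min_Ku=0\}$, which is the boundary of $C$, and put
$$p_m:=\inf_{\ell_1,\dots,\ell_m\in E}\ \sup_{w\in\mathcal U\cap D}\ \min_{j}\,w(\ell_j)\ \in[0,1].$$
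This is the best Hausdorff distance from $K$ to the convex hull of $m$ extreme points, in the norm with unit ball $K-K$.

The first lemma is a quantitative form of the standard example of Dushnik and Miller [9] from the dimension theory of partial orders.

**Lemma 5.1.** *Suppose that $c_0,\dots,c_m\in\mathcal U\cap D$ and $\eta>0$ satisfy*
$$c_i+c_j\ge\eta\ \text{ on }K\qquad(i\ne j). \tag{4}$$
*Then $\delta_m\ge\eta$.*

*Proof.* Put $z_i:=\eta k^0-c_i\in D$. Then $\varphi(z_i-c_i)=\eta$, and $z_i\in c_j-C$ for $i\neq j$. A $C$-monotone test $\psi$ satisfies $\psi(z_i)>\psi(c_i)$ for at most one $i$, since otherwise
$$\psi(z_i)>\psi(c_i)\ge\psi(z_j)>\psi(c_j)\ge\psi(z_i).$$
So for any family $\Psi$ of at most $m$ such tests, some $i$ has $z_i\preceq_\Psi c_i$. Now use (3). □

The main step is to find such vectors for an arbitrary cone. The difficulty is that the caps $\{u\le\eta\}$ of $K$ can have very different shapes. A point chosen in one cap may be far from another cap that meets it. We therefore refine each cap until it is stable in a suitable sense, and bound the number of refinements by an integral. The use of a maximal packing and a volume comparison is in the spirit of the economic cap coverings of [5].

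**Lemma 5.2.** *Let $0<\eta\le1$. If no $c_0,\dots,c_m\in\mathcal U\cap D$ satisfy (4), then*
$$p_m\le640\,d\,\eta\,\big(2+d\log(1/\eta)\big).$$

*Proof.* All minima and maxima of elements of $Y$ are taken over $K$. Put $R:=1/\eta$ and $J:=\lfloor2+d\log R\rfloor$. For each $u\in\mathcal U$ fix $\ell_u\in E$ with $u(\ell_u)=0$. Let $\nu$ be the normalized $d$-dimensional volume on $K$, and set
$$Z(u):=\int_Ke^{-u}\,d\nu\le1 .$$
If $\max u\le R$, then $u\le1$ on the set $\ell_u+R^{-1}(K-\ell_u)\subset K$. Hence
$$Z(u)\ge e^{-1}R^{-d}>e^{-J}. \tag{5}$$

Call $u\in\mathcal U$ *stable* iff
$$v\in\mathcal U,\quad\max v\le\frac R{2J},\quad\min(u+v)\le2\qquad\Longrightarrow\qquad v(\ell_u)\le160d. \tag{6}$$

*Step 1: refining an unstable element.* Let $v$ violate (6), and put $u^+:=u+v-\min(u+v)\in\mathcal U$. We claim that
$$u^+\ge u-2,\qquad\max u^+\le\max u+\frac R{2J},\qquad Z(u^+)\le e^{-1}Z(u). \tag{7}$$
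The first two inequalities are immediate. For the third, let $\theta:=1/(40d)$ and
$$K':=\theta\ell_u+(1-\theta)K\subset K.$$
Since $v$ is affine and nonnegative, $v\ge\theta v(\ell_u)>4$ on $K'$. Since $u(\ell_u)=0$ and $u\ge0$, a change of variables and Bernoulli's inequality give
$$\int_{K'}e^{-u}\,d\nu=(1-\theta)^d\int_Ke^{-(1-\theta)u}\,d\nu\ge\frac{39}{40}\,Z(u).$$
Splitting $K$ into $K\setminus K'$ and $K'$, we obtain
$$\int_Ke^{-u-v}\,d\nu\le\Big(\frac1{40}+e^{-4}\Big)Z(u)<e^{-3}Z(u).$$
As $\min(u+v)\le2$, this proves (7).

*Step 2: reaching a stable element.* Let $w\in\mathcal U\cap D$. Start from $Rw/2$ and repeat Step 1 as long as possible. After $j\le J$ steps the maximum is at most $R$ and the value of $Z$ is at most $e^{-j}$. By (5), the process stops after at most $J-1$ steps. So there is a stable $u$ with
$$\max u\le R,\qquad u\ge\frac R2\,w-2(J-1). \tag{8}$$

*Step 3: a maximal packing.* Consider families of stable elements with maximum at most $R$ in which any two distinct members $u,u'$ satisfy $\min(u+u')>1$. Such a family has at most $m$ members, because multiplication by $\eta$ would otherwise produce (4). Fix a maximal family $u_1,\dots,u_s$. By Step 2, $1\le s\le m$.

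Given $w\in\mathcal U\cap D$, take $u$ as in (8). By maximality there are $i$ and $\ell\in K$ with $u(\ell)+u_i(\ell)\le1$. This also holds if $u$ belongs to the family. Put $v:=Rw/(4J)$. Then (8) gives
$$v(\ell)\le\frac{1+2(J-1)}{2J}<1.$$
Thus $\min(u_i+v)\le2$. Also $v\in\mathcal U$ and $\max v\le R/(2J)$. The stability of $u_i$ yields $v(\ell_{u_i})\le160d$, that is,
$$w(\ell_{u_i})\le640\,dJ\eta .$$
The extreme points $\ell_{u_1},\dots,\ell_{u_s}$ do not depend on $w$, so $p_m\le640\,dJ\eta$. □

We can now prove the main result.

**Theorem 5.3. (Loss with $m$ scalarizations).** *Let $C\subset\mathbb R^n$, $n\ge2$, be any closed, convex, pointed cone with $k^0\in\operatorname{int}C$. For every $m\ge1$,*
$$\frac{p_m}{2\cdot10^4\,n^2\log(n/p_m)}\ \le\ \delta_m\ \le\ \delta_m^{\rm lines}\ \le\ 2p_m ,$$
*where the left-hand side is $0$ if $p_m=0$.*

*Proof.* Suppose that $p_m>0$. Let $L:=\log(n/p_m)\ge\log2$, and let $\eta\in(0,1)$ be the left-hand side. Then $\log(1/\eta)\le10+3L$, and so $2+\log(1/\eta)\le21L$. Consequently
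$$640\,d\,\eta\,\big(2+d\log(1/\eta)\big)\le13440\,n^2L\,\eta<p_m .$$
By Lemma 5.2, vectors satisfying (4) exist. Lemma 5.1 gives $\delta_m\ge\eta$.

The middle inequality is clear. For the last one fix $\tau>0$, and choose $\ell_1,\dots,\ell_m\in E$ such that $\min_jw(\ell_j)\le p_m+\tau$ for all $w\in\mathcal U\cap D$. The set $D$ is bounded modulo $\mathbb Rk^0$. So Lemma 2.2 provides $a_j$ with $\min a_j=-1$ and
$$|y(\ell)-y(\ell_j)|\le\tau\quad\text{whenever }y\in D,\ \ell\in K,\ a_j(\ell)<0 .$$
We claim that
$$|\varphi(y-a_j)-y(\ell_j)-1|\le\tau\qquad(y\in D). \tag{9}$$
The lower estimate follows by evaluating $y-a_j$ at a minimizer of $a_j$. Where $a_j<0$, we have $y-a_j\le y(\ell_j)+\tau+1$. Elsewhere, $y-a_j\le y\le y(\ell_j)+1$ because $\operatorname{osc}(y)\le1$. This proves (9).

Put $A:=\{a_1,\dots,a_m\}$, and let $y,z\in D$ with $z\preceq_{\Psi_A}y$. By (9), $(z-y)(\ell_j)\le2\tau$ for all $j$. The vector
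$$w:=\tfrac12\big(\varphi(z-y)k^0-(z-y)\big)$$
belongs to $\mathcal U\cap D$, so $w(\ell_j)\le p_m+\tau$ for some $j$. Hence $\varphi(z-y)\le2p_m+4\tau$. Equality holds in (3) for $\Psi_A$, so $\delta(\Psi_A,D)\le2p_m+4\tau$. Let $\tau\downarrow0$. □

**Remark 5.4.**

1. The lower bound covers every test that is implied by $C$-lower semicontinuity. Indeed, if $z\in y-C$, the function on $[0,1]$ equal to $z$ at $0$ and to $y$ elsewhere is bounded and $C$-l.s.c. Its composition with $\psi$ is l.s.c. only if $\psi(z)\le\psi(y)$. So such a test must be $C$-monotone.

2. We do not know whether the logarithm is needed for some cones. It is not needed for the cones of Corollary 6.2 below.

## 6 Applications to special ordering cones

The first two corollaries use the setting of Section 5.

**Corollary 6.1.** *There is a family of at most $m$ $C$-monotone tests with zero loss on $D$ if and only if $C$ is polyhedral with at most $m$ facets. In that case $m$ lines suffice. In particular, $\mathbb R^n_+$ needs exactly $n$ lines.*

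*Proof.* Zero loss implies $p_m=0$ by Theorem 5.3. By compactness there are $\ell_1,\dots,\ell_m\in K$ such that each $w\in\mathcal U$ vanishes at one of them. By separation, $K$ is their convex hull. Hence $C$ is polyhedral with at most $m$ facets.

Conversely, let $\ell_1,\dots,\ell_s$, $s\le m$, be the vertices of $K$. Choose $a_j$ with $a_j(\ell_j)=-1$ and $a_j(\ell_i)\ge0$ for $i\ne j$. Then $\varphi(y-a_j)=y(\ell_j)+1$ on $D$. For these lines the right-hand side of (3) is $0$, and equality holds there. □

**Corollary 6.2.** *For the following cones, $p_m/2\le\delta_m\le\delta_m^{\rm lines}\le2p_m$.*

(a) *The Lorentz cone $\{(\xi,t)\in\mathbb R^{n-1}\times\mathbb R\mid t\ge|\xi|\}$ with $n\ge3$ and $k^0=(\mathbf 0,1)$. Here $p_m$ has order $m^{-2/(n-2)}$ as $m\to\infty$.*

(b) *The cone of positive semidefinite real symmetric $N\times N$ matrices with $N\ge2$ and $k^0=I$. Here $p_m$ has order $m^{-2/(N-1)}$ as $m\to\infty$.*

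*Proof.* The upper bounds are in Theorem 5.3.

(a) The base $K$ is the Euclidean unit ball of $\mathbb R^{n-1}$. Let $r_m$ be the least radius for which $m$ balls centered on the unit sphere cover that sphere. Comparing surface measures shows that $r_m$ has order $m^{-1/(n-2)}$.

The elements of $\mathcal U\cap D$ are $s\,c_\xi$ with $s\in[0,1]$, $|\xi|=1$ and $c_\xi:=\frac12(\xi,1)$. For $|\ell|=1$ we have $c_\xi(\ell)=|\xi+\ell|^2/4$. Thus $p_m=r_m^2/4$. Choosing points one after another, we find unit vectors $\xi_0,\dots,\xi_m$ at mutual distances at least $r_m$. For $i\neq j$,
$$\min_K(c_{\xi_i}+c_{\xi_j})=1-\sqrt{1-|\xi_i-\xi_j|^2/4}\ \ge\ r_m^2/8=p_m/2 .$$
Apply Lemma 5.1.

(b) The extreme points of $K$ are the functionals $y\mapsto\xi^Ty\xi$ with $|\xi|=1$. Let $\alpha_m\in(0,\pi/2]$ be the least angular radius of a covering of the real projective space of dimension $N-1$ by $m$ balls. It has order $m^{-1/(N-1)}$.

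The matrices $c_\xi:=I-\xi\xi^T$ belong to $\mathcal U\cap D$. Each $w\in\mathcal U\cap D$ satisfies $w\le c_\xi$ for any unit vector $\xi$ in its kernel. Hence $p_m=\sin^2\alpha_m$. Choose $\xi_0,\dots,\xi_m$ at mutual projective angles at least $\alpha_m$. For $i\ne j$, the least eigenvalue of $c_{\xi_i}+c_{\xi_j}$ is
$$1-|\xi_i^T\xi_j|\ge1-\cos\alpha_m\ge p_m/2 .$$
Apply Lemma 5.1 again. □

**Remark 6.3.** No cone in $\mathbb R^n$, $n\geq3$, has a slower rate than the Lorentz cone. By [6], a convex body of dimension $d\ge2$ lies within Hausdorff distance $O(m^{-2/(d-1)})$ of a polytope with at most $m$ vertices. Project these vertices onto $K$, and write each projection as a convex combination of $n$ extreme points. This gives $p_{nm}=O(m^{-2/(n-2)})$.

We finish with function spaces, ordered by their usual positive cones, with $k^0\equiv1$. Let $\operatorname{cof}(\mathcal N)$ be the least cardinality of a family of Lebesgue null sets such that every null set is contained in one of them.

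**Corollary 6.4.** *The least cardinality of a set $A$ with $\delta(\Psi_A,Y)=0$ is*

(a) *$\pi w(T)$, if $Y$ is the space of continuous functions on an infinite compact Hausdorff space $T$;*

(b) *$\aleph_0$, if $Y=\ell^\infty$;*

(c) *$\operatorname{cof}(\mathcal N)$, if $Y=L^\infty[0,1]$.*

*Proof.* In (a), $E$ consists of the Dirac measures and is homeomorphic to $T$. Since $\pi w(T)$ is infinite, Theorem 4.3 gives the claim. For (b), take $T=\beta\mathbb N$, whose isolated points form a countable $\pi$-base.

For (c), take the Stone space of the Lebesgue measure algebra. Its $\pi$-weight is the least cardinality of a family of sets of positive measure such that every set of positive measure contains one of them, up to a null set. By the theorem of Cichoń, Kamburelis and Pawlikowski [8], this cardinal is $\operatorname{cof}(\mathcal N)$. □

Countable $\pi$-bases play a similar role for ball coverings of spaces of continuous functions [14]. The cardinal $\operatorname{cof}(\mathcal N)$ is uncountable, and it equals $2^{\aleph_0}$ under Martin's axiom. So countably many lines never give the principle without loss in $L^\infty[0,1]$. A suitable family of $\aleph_1$ lines gives it under the continuum hypothesis, and no such family does under Martin's axiom with $2^{\aleph_0}>\aleph_1$.
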